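# Bootstrap Ensembles as Bayesian Inference Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble fitted to perturbed labels under a perturbed prior samples the Bayesian posterior when the model is linear and Gaussian. We extend this fact to two-layer networks of finite width that learn features. We keep the parametric bootstrap of the labels and replace the usual Gaussian anchor by a Gumbel perturbation of each neuron's prior, so that each member solves one convex quadratic program. For bounded neurons and arbitrary width and data, the optimum splits a few neurons between several weight vectors. Given those, the other neurons follow the posterior *exactly*. For a mean-field network with $N$ neurons and $n$ observations, the joint law of all the weights is within $O(n/N^{3/2})$ of the posterior in total variation, in any input dimension. Width $N\gg n^{2/3}$ therefore suffices. This rate is sharp for the method, and the result extends to classification. Gaussian anchors can give the wrong predictions in the same regime.

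## 1 Introduction

Training several networks independently and reading their disagreement as uncertainty is a standard tool in deep learning [2]. The Bayesian alternative has a clear probabilistic meaning, but it requires samples from a non-convex posterior in high dimension.

For linear models with Gaussian prior and noise, the two approaches can be made to coincide. Add fresh noise to the labels, anchor the regularizer at a draw from the prior, and minimize: the minimizer is a posterior sample [3–6]. Milios, Michiardi and Filippone [1] asked whether this connection survives in nonlinear models, where it would reduce Bayesian inference to independent optimizations. They argued that training an anchored ensemble of ReLU networks cannot increase its Kullback–Leibler (KL) divergence to the posterior. That argument treats a particle as independent of its own perturbation and neglects the kinks of the activation. We show in Section 3 that its conclusion fails for a single neuron.

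In this paper we show that the question has a positive answer for two-layer networks, once the prior is perturbed differently. Each neuron receives a list of candidate weights drawn from its prior, with random costs. A member of the ensemble selects among them by minimizing the bootstrap loss plus the total cost. We prove the following.

1. **Exactness.** The optimum selects one candidate for every neuron outside a small set of *split* neurons. Given the split neurons, the rest have exactly the conditional posterior law (Theorem 1).
2. **Accuracy of the whole network.** After the split neurons are rounded, the total variation error is $O(n/N^{3/2})$ in the mean-field scaling, uniformly over inputs, labels and priors (Theorem 2). The rate is attained (Proposition 1).
3. **Other likelihoods.** For $n\ge N$, the same rate holds for logistic, softmax and Poisson models (Theorem 3).

These results cover $N\lesssim n\ll N^{3/2}$, where the data are strong enough to change the law of every neuron. Total variation controls all predictive distributions and credible sets at once. To our knowledge, this is the first proof that independently optimized networks reproduce the posterior in a feature-learning regime, without importance weights or a Markov chain. Fully connected networks with several hidden layers are not covered.

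## 2 Related work

The Gaussian construction is known as randomized maximum likelihood [3], local perturbation [4], randomized priors [5] and anchoring [6]. For nonlinear models it is corrected by Metropolis steps or importance weights involving Jacobians [7, 8]. Without correction, the guarantees we know concern limits in which the model becomes linear: many observations in a regular model [9], or infinite width in the kernel regime [10–12]. Wild et al. [13] obtain Bayesian ensembles by adding Langevin noise to training. Guarantees for Markov chains on network posteriors appear in [14, 15], and feature learning in the mean-field scaling is studied in [16, 17].

Gumbel perturbations come from Perturb-and-MAP [18, 19], and their Poisson process form from Maddison et al. [20]. Perturbing every joint configuration is exact but has exponential size. Perturbing each variable separately is exact for product measures and is otherwise used as an approximation [18, 21]. Our contribution is to combine separate Gumbel perturbations with the bootstrap and to find the law of the optimum.

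Three further ideas are borrowed. The cancellation in Theorem 1 is related to conditioning on a sufficient statistic by adjusting a parameter with the random seeds held fixed [22, 23]. Convex relaxations over neurons go back to [24], and the bound of $n$ on the number of split neurons is a Shapley–Folkman argument. Lemma 3 uses the discrete Bochner method [25], exploiting a positive definite interaction as in [26]. Related spectral gaps for Ising models are proved in [27, 28]; we need a version of Brascamp–Lieb type on general state spaces.

## 3 Bootstrap ensembles

We observe $n$ values of $f(x;\theta)=\sum_{j=1}^N\phi_j(x;\theta_j)$ with independent $\mathcal N(0,\sigma^2)$ noise. The $\theta_j$ have independent priors $\gamma_j$ on standard Borel spaces, and $\gamma=\bigotimes_j\gamma_j$. We call the measurable functions $\phi_j$ neurons, although they may also be trees or entire deep branches.

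Let $y\in\mathbb R^n$ be the vector of labels divided by $\sigma$. Put $g_j(\theta_j)=(\phi_j(x_i;\theta_j)/\sigma)_{i\le n}$ and $S(\theta)=\sum_jg_j(\theta_j)$. The posterior is
$$p(d\theta)\propto e^{-|y-S(\theta)|^2/2}\,\gamma(d\theta).$$
Our only assumption is that, for some $r>0$,
$$|g_j(\theta_j)-g_j(\theta_j')|\le r\qquad\text{for all }j,\theta_j,\theta_j'. \tag{1}$$
The main example is the mean-field network
$$f(x;\theta)=\frac1N\sum_{j=1}^N\phi(x;\theta_j),\qquad|\phi|\le b,\qquad r=\frac{2b\sqrt n}{\sigma N}. \tag{2}$$
It includes ReLU neurons with bounded weights and inputs, and tanh neurons with Gaussian input weights and bounded output weights. Gaussian output weights are treated in Section 4.2. Throughout, $c$ and $C$ are positive universal constants unless stated otherwise, and $\nu$ is the standard Gaussian density on $\mathbb R^n$.

**Ensembles with Gaussian anchors.** For a standard Gaussian prior, the scheme in [1] draws $\tilde y\sim\mathcal N(y,I)$ and $\tilde\theta\sim\gamma$, and minimizes $\frac12|\tilde y-S(\theta)|^2+\frac12|\theta-\tilde\theta|^2$ starting from $\tilde\theta$.

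**Example – One ReLU neuron.** Let $S(\theta)=\max(\theta,0)$ and $y=0$. The event $0<\tilde\theta<-\tilde y$ has probability $1/8$. On it, the objective decreases for $\theta<0$ and increases for $\theta>0$, and gradient flow reaches $0$ in finite time. The posterior has no atom, so the KL divergence from the ensemble to the posterior starts finite and becomes infinite.

**Example – A wide tanh network.** Let $f=N^{-1}\sum_j\tanh\theta_j$ and $\sigma=1$, with $n=N$ labels equal to a small constant. As $N\to\infty$, the anchored ensemble and the posterior concentrate on different predictions (Appendix D), so their total variation distance tends to one. The algorithm below has error $O(N^{-1/2})$ on this model.

**Ensembles with Gumbel-perturbed priors.** Members are generated independently as follows.

> **Algorithm 1**
>
> 1. Draw bootstrap labels $\tilde y\sim\mathcal N(y,I)$.
> 2. For each neuron $j$, draw independent candidates $\theta_{j1},\theta_{j2},\ldots\sim\gamma_j$. Give them costs $c_{jl}=\log(E_{j1}+\dots+E_{jl})$, where the $E_{jl}$ are independent standard exponentials.
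> 3. Over finitely supported probability vectors $t_1,\dots,t_N$, minimize
> $$\frac12\Big|\tilde y-\sum_{j,l}t_{jl}\,g_j(\theta_{jl})\Big|^2+\sum_{j,l}t_{jl}\,c_{jl}. \tag{3}$$
> 4. Independently for each $j$, output $\hat\theta_j=\theta_{jl}$ with probability $t_{jl}$.

Without data, every neuron takes its first candidate, which plays the role of the anchor. Only finitely many candidates can matter, so (3) is an ordinary convex quadratic program. Consider model (2) with bounded labels and fixed $b,\sigma$. The expected size of the program is polynomial when $n=O(N\log N)$, in any input dimension. For Lipschitz neurons with a uniform prior on a cube of fixed dimension, the size is polynomial for all $n$, with high probability (Appendix A).

We write $q$ for the law of $\hat\theta$. Neuron $j$ is *split* if $t_j$ has more than one positive entry. Let $\mathcal A$ be the set of split neurons, and put $\rho_j=\sum_lt_{jl}\delta_{\theta_{jl}}$.

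## 4 Analysis of the Perturbed Optimum

### 4.1 Exactness outside the split neurons

For $A\subseteq\{1,\dots,N\}$ and $z\in\mathbb R^n$, consider (3) with only the neurons in $A$ and with $z$ in place of $\tilde y$. The *residual* of $t$ is $\alpha=z-\sum t_{jl}g_j(\theta_{jl})$. The *score* of a candidate at $\alpha$ is $\alpha\cdot g_j(\theta_{jl})-c_{jl}$. The following lemma is proved in Appendix A.

**Lemma 1.** *Almost surely, for all $A$ and $z$, the program has a unique solution $t^A(z)$, and it splits at most $n$ neurons. A feasible $t$ is the solution if and only if each $t_j$ is supported on candidates of maximal score at the residual of $t$. The optimal value is convex in $z$. Its gradient is the optimal residual $\alpha^A(z)$, which is $1$-Lipschitz.*

**Theorem 1.** *Assume (1). Given $\mathcal A$ and $(\rho_j)_{j\in\mathcal A}$, the law of $(\hat\theta_j)_{j\notin\mathcal A}$ is proportional to*
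$$\exp\Big(-\frac12\Big|y-\sum_{j\in\mathcal A}\int g_j\,d\rho_j-\sum_{j\notin\mathcal A}g_j(\theta_j)\Big|^2\Big)\prod_{j\notin\mathcal A}\gamma_j(d\theta_j).$$
*In particular, given $\mathcal A=\emptyset$, the output has law exactly $p$. Moreover,*
$$|\mathcal A|\le n,\qquad\mathbb E|\mathcal A|\le CNr^2,\qquad\mathbb P(\mathcal A=\emptyset)\ge e^{-Nr^2}.$$

In model (2), only $O(n/N)$ neurons are split on average. When $n$ is proportional to $N$, repeating Algorithm 1 until none is split gives an exact posterior sample after a bounded expected number of runs.

*Proof.* The pairs $(\theta_{jl},c_{jl})$ form a Poisson process with intensity $\gamma_j(d\theta)\,e^c\,dc$. We use the Mecke equation [29, Chapter 4]. It states that the expected sum of a nonnegative function over ordered tuples of distinct points is its integral against the product intensity, with the remaining points replaced by an independent copy of the process.

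Define
$$\Lambda_j(\alpha)=\log\int e^{\alpha\cdot g_j}d\gamma_j,\qquad\lambda_j(\theta;\alpha)=e^{\alpha\cdot g_j(\theta)-\Lambda_j(\alpha)}.$$
The probability that no point of the process outscores a given pair $(\theta,c)$ at $\alpha$ is $\exp(-e^c/\lambda_j(\theta;\alpha))$. Also, for integers $s\ge0$,
$$\int_{\mathbb R}e^{(s+1)c}\exp(-e^c/\lambda)\,dc=s!\,\lambda^{s+1}. \tag{4}$$

Fix $A$, let $B$ be its complement, and write $S_B=\sum_{j\in B}g_j(\theta_j)$ and $z=\tilde y-S_B$. By Lemma 1, we have $\mathcal A=A$ and the neurons of $B$ select given candidates $\theta_B$ if and only if two conditions hold. Every neuron of $A$ is split in $t^A(z)$, and each selected candidate has maximal score at $\alpha=\alpha^A(z)$. At most one choice of candidates qualifies.

Apply the Mecke equation to the neurons of $B$, use (4) with $s=0$, and change variables from $\tilde y$ to $z$. For $\Phi\ge0$ we obtain
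$$\mathbb E[\Phi(\hat\theta_B,\rho_A);\,\mathcal A=A]=\mathbb E\int_{\Omega_A}dz\int\gamma_B(d\theta_B)\,\nu(z+S_B-y)\,e^{\alpha\cdot S_B-\sum_{j\in B}\Lambda_j(\alpha)}\,\Phi(\theta_B,\rho_A(z)). \tag{5}$$
Here the expectation on the right is over the candidates of $A$, and $\Omega_A$ is the set of $z$ at which all of $A$ is split. The output of these neurons is $S_A=z-\alpha$, and
$$-\tfrac12|z+S_B-y|^2+\alpha\cdot S_B=-\tfrac12|y-S_A-S_B|^2+\alpha\cdot(y-S_A)-\tfrac12|\alpha|^2.$$
For fixed $z$, the last two terms do not involve $\theta_B$. The bootstrap noise has cancelled the tilt that optimization puts on the neurons, and the conditional law follows.

Next put $\Lambda=\sum_j\Lambda_j$, and let $\bar\alpha$ minimize $\frac12|\alpha|^2+\Lambda(\alpha)-\alpha\cdot y$, so that $\bar\alpha+\nabla\Lambda(\bar\alpha)=y$. Under the product measure $\bar\gamma=e^{\bar\alpha\cdot S-\Lambda(\bar\alpha)}\gamma$, the vector $\xi=S-\nabla\Lambda(\bar\alpha)$ is a sum of $N$ independent centered vectors of norm at most $r$. Taking $A=\emptyset$ and $z=\bar\alpha+a$ in (5) gives
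$$\mathbb P(\mathcal A=\emptyset)=\mathbb E_{\bar\gamma}\big[e^{-|\xi|^2/2}\big]\int\frac{\nu(a)\,da}{\mathbb E_{\bar\gamma}e^{a\cdot\xi}}.$$
We have $\mathbb E_{\bar\gamma}|\xi|^2\le Nr^2$. Jensen's inequality, applied to each summand of $\xi$, gives $\int\nu(a)\log\mathbb E_{\bar\gamma}e^{a\cdot\xi}\,da\le Nr^2/2$. By Jensen's inequality again, both factors are at least $e^{-Nr^2/2}$.

The bound on $|\mathcal A|$ is part of Lemma 1. The bound on $\mathbb E|\mathcal A|$ is trivial for $r>1$ and follows from Lemma 2 below otherwise. ∎

### 4.2 Distance to the posterior

**Theorem 2.** *Under (1), for all $n$, $N$, priors and labels,*
$$\mathrm{TV}(q,p)\le Cr^2\sqrt N.$$
*In particular, for the mean-field network (2),*
$$\mathrm{TV}(q,p)\le\frac{Cb^2}{\sigma^2}\,\frac{n}{N^{3/2}}.$$

The proof uses two lemmas, proved in Appendices B and C. The first says that the output reveals little about which neurons were split. The densities in it exist because $\hat\theta$ is one of countably many vectors of law $\gamma$, and $\gamma$ is equivalent to $p$.

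**Lemma 2.** *Let $r\le1$ and $K\ge1$. Let $F_j^0$ and $F_j^1$ be the densities with respect to $p$ of the law of $\hat\theta$ restricted to $\{|\mathcal A|\le K,\ j\notin\mathcal A\}$ and $\{|\mathcal A|\le K,\ j\in\mathcal A\}$, respectively. Then*
$$\mathbb P(j\in\mathcal A)\le Cr^2,\qquad\int\frac{(F_j^1)^2}{F_j^0}\,dp\le Cr^4.$$

The second bounds a variance by the effect of changing one neuron, after subtracting a part that acts linearly through the output. Let $\theta\sim p$. Obtain $\theta^j$ by redrawing $\theta_j$ from its conditional law under $p$, and put $\Delta_j=S(\theta^j)-S(\theta)$.

**Lemma 3.** *If $Nr^4\le c$, then for every $H\in L^2(p)$ and $w\in L^2(p;\mathbb R^n)$,*
$$\mathrm{Var}_p(H)\le\mathbb E|w(\theta)|^2+2\sum_j\mathbb E\,e_j^2,\qquad e_j=H(\theta^j)-H(\theta)-w(\theta)\cdot\Delta_j.$$

*Proof of Theorem 2.* We may assume that $Nr^4$ is small. Take $K=r^{-2}$, and let $F$ be the density with respect to $p$ of the law of $\hat\theta$ restricted to $\{|\mathcal A|\le K\}$. Then $F=F_j^0+F_j^1$ for every $j$. Theorem 1 gives $F>0$, and Markov's inequality gives $\int F\,dp\ge1-CNr^4$.

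The rounding error is
$$u=\sum_{j\in\mathcal A}\Big(\int g_j\,d\rho_j-g_j(\hat\theta_j)\Big).$$
Given the solution of (3), its terms are independent, centered and of norm at most $r$. Hence
$$\mathbb E|u|^2\le r^2\,\mathbb E|\mathcal A|\le CNr^4,\qquad\mathbb E[|u|^4;\,|\mathcal A|\le K]\le3r^4K^2=3. \tag{6}$$
On $\{|\mathcal A|\le K\}$ we also have $r|u|\le1$.

By Theorem 1, given $\mathcal A=A$, $\hat\theta_A$ and $u$, the other neurons have density proportional to $e^{-|y-S(\theta)-u|^2/2}$ with respect to their prior. The joint law of $(\hat\theta,u)$ on $\{\mathcal A=A\}$ therefore has the form $p(d\theta)\,e^{-u\cdot S(\theta)}M_A(\theta_A,du)$, for a kernel $M_A$ depending only on $\theta_A$. Thus
$$F(\theta)=\sum_{|A|\le K}\int e^{-u\cdot S(\theta)}M_A(\theta_A,du). \tag{7}$$
Let $\langle\cdot\rangle$ denote the average over $(A,u)$ with these weights at $\theta$, normalized by $F(\theta)$. Put $\pi_j=\langle\mathbf 1_{j\in A}\rangle=F_j^1(\theta)/F(\theta)$.

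The terms of (7) with $j\notin A$ depend on $\theta_j$ only through $S$. Therefore
$$F_j^0(\theta^j)=F(\theta)(1+x_j),\qquad1+x_j=\langle\mathbf 1_{j\notin A}\,e^{-u\cdot\Delta_j}\rangle.$$
Since $|u\cdot\Delta_j|\le r|u|\le1$, both $x_j^2$ and $|x_j+\langle u\rangle\cdot\Delta_j|$ are at most $C(r^2\langle|u|^2\rangle+\pi_j)$.

Apply Lemma 3 with $H=\sqrt F$ and $w=-\frac12\sqrt F\,\langle u\rangle$. We have $|\sqrt{1+x}-1-x/2|\le x^2/2$ and $0\le\sqrt F-\sqrt{F_j^0}\le F_j^1/\sqrt F$. It follows that
$$|e_j|\le\frac{F_j^1}{\sqrt F}(\theta^j)+C\sqrt{F(\theta)}\,\big(r^2\langle|u|^2\rangle+\pi_j\big).$$
Both $\theta$ and $\theta^j$ have law $p$, so Lemma 2 and (6) give
$$\mathbb E\,e_j^2\le C\int\frac{(F_j^1)^2}{F}\,dp+Cr^4\,\mathbb E[|u|^4;\,|\mathcal A|\le K]\le Cr^4.$$
Also $\mathbb E|w|^2\le\frac14\mathbb E|u|^2\le CNr^4$. Hence $\mathrm{Var}_p(\sqrt F)\le CNr^4$, and so $(\int\sqrt F\,dp)^2\ge1-CNr^4$. Finally, $F\le dq/dp$ and
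$$\mathrm{TV}(q,p)^2\le1-\Big(\int\sqrt{dq/dp}\,dp\Big)^2.\qquad∎ \tag{8}$$

**Remarks on Gaussian output weights.** Suppose that $\phi(x;\theta_j)=a_j\psi(x;v_j)$ in (2), where $|\psi|\le1$ and $a_j\sim\mathcal N(0,1)$ is independent of $v_j$. Let the original labels be bounded by one. Given $v$, the posterior of $a$ is Gaussian, with covariance at most $I$ and mean $\Psi^\top(I+\Psi\Psi^\top)^{-1}y$, where $\Psi_{ij}=\psi(x_i;v_j)/(\sigma N)$. Each coordinate of this mean is at most $n/(\sigma^2N)$ in absolute value.

Truncating the prior at $|a_j|\le b=n/(\sigma^2N)+2\sqrt{\log N}$ thus changes the posterior by at most $2/N$ in total variation. By Theorem 2, Algorithm 1 with the truncated prior has vanishing error for the untruncated posterior when $\sigma$ is fixed and $N\gg n^{6/7}$.

### 4.3 Sharpness

**Proposition 1.** *(a) For every $N$ and every $r\le c$, some model satisfying (1) has $\mathrm{TV}(q,p)\ge c\min(1,r^2\sqrt N)$. If $N$ is a power of two and $n\le cN^2$ is a multiple of $N$, some model (2) with $b=\sigma=1$ has $\mathrm{TV}(q,p)\ge c\min(1,n/N^{3/2})$.*

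*(b) Assume (1). Unless $S$ is almost surely constant, no randomized procedure that sees the labels only through one replicate $\tilde y$ outputs an exact posterior sample for all $y$ in a nonempty open set.*

*Proof.* (a) Take $y=0$ and $g_j(\theta_j)=r\theta_jv_j$, with orthonormal $v_j$. Let $\theta_j\in\{0,1\}$ have prior odds $e^{1+r^2/2}$. Both $p$ and $q$ are product measures. Writing $\varsigma(x)=1/(1+e^{-x})$, we have $p(\theta_j=1)=\varsigma(1)$.

For neuron $j$, program (3) minimizes $\frac12(\varepsilon-rt)^2+t\delta$ over $t\in[0,1]$. Here $\varepsilon\sim\mathcal N(0,1)$, and $\delta$ is the least cost of a candidate equal to $1$ minus the least cost of a candidate equal to $0$. Thus $\mathbb P(\delta<x)=\varsigma(x+1+r^2/2)$. The minimizer exceeds $\tau\in(0,1)$ exactly when $\delta<r\varepsilon-r^2\tau$. Therefore
$$q(\theta_j=1)=\int_0^1\mathbb E\,\varsigma\big(1+r\varepsilon+r^2(\tfrac12-\tau)\big)\,d\tau=\varsigma(1)+\tfrac12\varsigma''(1)\,r^2+O(r^4).$$
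Since $\varsigma''(1)\ne0$, the number of ones is binomial under both laws, with parameters differing by order $r^2$. This gives the first bound. For the second, let the inputs be the rows of a Hadamard matrix, each repeated $n/N$ times. Let neuron $j$ multiply the $j$th input coordinate by $\theta_j$. This is the same model with $r=\sqrt n/N$.

(b) For a measurable set $E$, let $Q_E(y)$ be the probability that the output lies in $E$. It is the Gaussian convolution of a bounded function, so it extends to an entire function on $\mathbb C^n$. So does $Z_E(y)=\int_Ee^{y\cdot S-|S|^2/2}d\gamma$. Write $Z$ for this integral over the whole space.

Exactness on an open set gives $Z_E=Q_EZ$ on $\mathbb C^n$. At a zero of $Z$ every $Z_E$ would vanish, which is impossible because the integrand never vanishes. So $Z$ has no zeros, and it has exponential type since $S$ is bounded. By Hadamard's factorization theorem, $\log Z$ is affine on every complex line. Its Hessian at $0$ is the covariance of $S$ under a measure equivalent to $\gamma$, so $S$ is constant. ∎

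### 4.4 Other likelihoods

Consider (2) with $\phi$ taking values in the unit ball of $\mathbb R^k$, and write $\mathbf f(\theta)=(f(x_i;\theta))_{i\le n}$. Let $p\propto e^{-L(\mathbf f)}\gamma$, where $L(\mathbf f)=\sum_i\ell_i(\mathbf f_i)$. Assume that the $\ell_i$ are $C^3$ on the ball, with
$$\kappa^{-1}I\preceq\nabla^2\ell_i\preceq\kappa I,\qquad\|\nabla^3\ell_i\|\le\kappa.$$
This covers logistic regression, softmax with a reference class, and Poisson regression with log link.

As usual in the parametric bootstrap, we simulate around a fitted model. Let $\bar{\mathbf f}$ solve the mean-field equation
$$\bar{\mathbf f}=\mathbb E_{\bar\gamma}\mathbf f,\qquad\bar\gamma\propto e^{-\nabla L(\bar{\mathbf f})\cdot\mathbf f}\,\gamma.$$
A solution exists by Brouwer's theorem. The equation involves only one-neuron integrals and is solved once for the whole ensemble. Put $W=\nabla^2L(\bar{\mathbf f})$.

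**Theorem 3.** *Run Algorithm 1 with $S=W^{1/2}\mathbf f$ and working labels $y=W^{1/2}\bar{\mathbf f}-W^{-1/2}\nabla L(\bar{\mathbf f})$. Then, for a constant depending only on $\kappa$,*
$$\mathrm{TV}(q,p)\le C_\kappa\,\frac{n+N}{N^{3/2}}.$$

The proof, in Appendix E, uses Lemma 3 to compare $p$ with the posterior of the working regression.

## 5 Conclusions

For two-layer networks, Bayesian inference can be carried out by independent optimizations of perturbed objectives, even when features are learned and observations outnumber neurons. The parametric bootstrap is the right perturbation of the labels. It must be paired with a perturbation of the prior under which a neuron responds to the residual by an exponential tilt. Gaussian anchors do this for linear neurons, and Gumbel perturbations do it for all bounded ones.

The proofs rely on the output being a sum over independent neurons, so networks with several fully connected hidden layers remain open. Our optimizer is a convex solver over candidates, and in high input dimension our bound on their number is exponential in $n/N$. It would be valuable to find a perturbation with the same tilting property that can be optimized by gradient descent on the weights.

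## A Results for the convex program

*Proof of Lemma 1.* For fixed $z$ the residual is bounded over all feasible $t$, while $c_{jl}\to\infty$. Moving weight from a candidate of large index to the first candidate therefore lowers the objective. So the program is finite and has a solution. The score condition is its first-order optimality condition. By strict convexity, all solutions have the same residual.

Let $M$ be the finite set of indices $(j,l)$ of maximal score at this residual. Let $U_M$ be the space of vectors $d$ supported on $M$ with $\sum_ld_{jl}=0$ for every $j$ and $\sum d_{jl}g_j(\theta_{jl})=0$. If there are two solutions, or more than $n$ split neurons, then $U_M\ne\{0\}$. Equality of the maximal scores implies that the cost vector is orthogonal to $U_M$.

For a fixed finite $M$, the space $U_M$ depends only on the candidates. The costs indexed by $M$ have a density and are independent of the candidates. Orthogonality to a nonzero $U_M$ thus has probability zero, and there are countably many $M$.

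The value $v(z)$ is convex, being a partial minimum of a jointly convex function. Keeping $t$ fixed gives $v(z+h)\le v(z)+\alpha^A(z)\cdot h+|h|^2/2$ for all $z,h$. A convex function with this property has gradient $\alpha^A$, and this gradient is $1$-Lipschitz. ∎

**Size of the program.** The first candidates minimize the cost term, so the optimal residual satisfies $|\alpha|\le R:=|\tilde y-\sum_jg_j(\theta_{j1})|$. Only candidates with $c_{jl}\le c_{j1}+rR$ can have maximal score. Their expected number per neuron is $\mathbb Ee^{rR}$. In model (2), with bounded labels and fixed $b,\sigma$, this is $e^{O(n/N)}$.

Suppose also that $\phi$ is uniformly Lipschitz in $\theta_j$, and that the prior is uniform on $[-1,1]^D$ for fixed $D$. Divide the cube into $m=\lceil1+n/N\rceil^D$ congruent cells. With high probability $R=O(\sqrt n)$, and then $\alpha\cdot g_j$ varies by $O(1)$ on each cell. A selected candidate has arrival time $e^{c_{jl}}$ within a constant factor of the first arrival in its cell. The $mN$ first arrivals are exponential with mean $m$. Hence $O(m\log(mN))$ candidates per neuron suffice with high probability.

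## B Proof of Lemma 2

Condition on the candidates and costs of all neurons other than $j$. Let $v(z)$ and $\alpha(z)$ be the value and residual of their program. We drop the index $j$ from $g,\gamma,\lambda$ and write $g_a=g(\theta_a)$.

The target left to the other neurons is $z=\tilde y-\int g\,d\rho_j$. Let $m_s(\theta_0,z)$ be the density of $(\hat\theta_j,z)$ with respect to $\gamma(d\theta_0)\,dz$, on the event that $t_j$ has exactly $s+1$ positive entries. As in (5),
$$m_0(\theta_0,z)=\lambda(\theta_0;\alpha(z))\,\nu(z+g_0-y).$$
For $s\ge1$, let $T_s=\{\tau_1,\dots,\tau_s>0:\ \tau_0:=1-\sum_{a\ge1}\tau_a>0\}$ and $g_\tau=\sum_{a=0}^s\tau_ag_a$. We claim that
$$m_s(\theta_0,z)\le r^{2s}\int_{T_s}\tau_0\,d\tau\int\prod_{a=1}^s\gamma(d\theta_a)\prod_{a=0}^s\lambda(\theta_a;\alpha(z))\;\nu(z+g_\tau-y). \tag{9}$$

Fix $\tilde y$. By Lemma 1, the points $(\theta_a,c_a)_{a=0}^s$ support $t_j$ with weights $\tau$ exactly when no other point outscores them at $\alpha(\tilde y-g_\tau)$, and
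$$c_a-c_0=h_a(\tau):=\alpha(\tilde y-g_\tau)\cdot(g_a-g_0),\qquad1\le a\le s.$$
The Lipschitz map $-h$ is the gradient of the convex function $\tau\mapsto v(\tilde y-g_\tau)$. Almost everywhere, its derivative is positive semidefinite with diagonal entries at most $r^2$. Hadamard's inequality gives $|\det h'|\le r^{2s}$.

Apply the Mecke equation to ordered tuples with weight $\tau_0/s!$, where index $0$ marks the point chosen in rounding. Change variables from $(c_a-c_0)_{a\ge1}$ to $\tau$ by the area formula for Lipschitz maps,
$$\int\sum_{\tau\in h^{-1}(\delta)}\Phi(\tau)\,d\delta=\int\Phi(\tau)\,|\det h'(\tau)|\,d\tau.$$
Since $e^{c_a-c_0}=\lambda(\theta_a;\alpha)/\lambda(\theta_0;\alpha)$, formula (4) shows that the integral over $c_0$ equals $s!\prod_{a=0}^s\lambda(\theta_a;\alpha)$. Integrating over $\tilde y=z+g_\tau$ proves that the density exists and satisfies (9).

Put $m_+=\sum_{s\ge1}m_s$. We have $\int_{T_s}\tau_0\,d\tau=1/(s+1)!$ and $\sum_{s\ge1}r^{2s}/(s+1)!\le r^2$. Each $\lambda(\cdot\,;\alpha)\gamma$ is a probability measure, so Cauchy–Schwarz gives
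$$\int\frac{m_+^2}{m_0}\le r^2\sum_{s\ge1}r^{2s}\int_{T_s}\tau_0\,I_s(\tau)\,d\tau,$$
where
$$I_s(\tau)=\int\prod_{a=0}^s\gamma(d\theta_a)\int dz\,\prod_{a=0}^s\lambda(\theta_a;\alpha(z))\,\frac{\nu(z+g_\tau-y)^2}{\nu(z+g_0-y)}.$$
The ratio of Gaussian densities equals $e^{|g_\tau-g_0|^2}\nu(z+2g_\tau-g_0-y)$. Fix a point $g_*$ in the range of $g$, and substitute $z'=z+2g_\tau-g_0-g_*$. Then $|z'-z|\le2r$, so $\lambda(\theta;\alpha(z))\le e^{2r^2}\lambda(\theta;\alpha(z'))$. Integrating first over the $\theta_a$ and then over $z'$ gives $I_s(\tau)\le e^{(2s+3)r^2}$. Consequently
$$\int\frac{m_+^2}{m_0}\le Cr^4,\qquad\int m_+\le\Big(\int\frac{m_+^2}{m_0}\Big)^{1/2}\le Cr^2.$$
Averaging over the other neurons' candidates and costs proves the first assertion.

For the second, those candidates and costs, together with $z$, determine $\mathcal A\setminus\{j\}$ and the solution for the other neurons. Restrict both $m_0$ and $m_+$ to $\{|\mathcal A\setminus\{j\}|\le K-1\}$. The output $\hat\theta$ is obtained from either measure by the same Markov kernel. By Cauchy–Schwarz, applying a kernel cannot increase $\int m_+^2/m_0$. The image of $m_+$ has density $F_j^1$, and the image of $m_0$ has density at most $F_j^0$. ∎

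## C Proof of Lemma 3

Let $\mathbb E_j$ be conditional expectation under $p$ given all neurons except $j$. Put $D_j=I-\mathbb E_j$ and $\mathcal L=\sum_jD_j$. For $\psi\in L^2(p)$, define $V_j=\mathbb E_j[g_jD_j\psi]$ and $V=\sum_jV_j$. Subtracting a constant from $g_j$ does not change $V_j$, so $|V_j|\le r\,\mathbb E_j|D_j\psi|$. We first show that, for $j\ne k$,
$$\langle D_j\psi,D_k\psi\rangle\ge\mathbb E[V_j\cdot V_k]-Cr^4\big(\|D_j\psi\|^2+\|D_k\psi\|^2\big). \tag{10}$$
It suffices to prove this conditionally on the other $N-2$ neurons.

**The law of two neurons.** Let $\mu,\mu'$ be the conditional marginals of $\theta_j,\theta_k$. Let $g,g'$ be $g_j,g_k$ centered under them. The joint density with respect to $\mu\otimes\mu'$ has the form $a(\theta_j)a'(\theta_k)e^{-g\cdot g'}$, where we normalize $\int a'd\mu'=1$. The marginal constraints are
$$1/a=\int a'e^{-g\cdot g'}d\mu',\qquad1/a'=\int a\,e^{-g\cdot g'}d\mu.$$
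Since $|g\cdot g'|\le r^2$, they give $a,a'=1+O(r^2)$. Hence $\int a'g'\,d\mu'=\int(a'-1)g'\,d\mu'=O(r^3)$. Expanding the first constraint now gives $a=1+O(r^4)$, and then the second gives $a'=1+O(r^4)$. So the joint density is, uniformly,
$$1-g\cdot g'+O(r^4). \tag{11}$$
In particular, $\mathbb E_j\mathbb E_k$ and $\mathbb E_k\mathbb E_j$ have norm at most $Cr^2$ on centered functions.

**Proof of (10).** Assume that $\psi$ is centered. Put $X=D_j\psi$, $X'=D_k\psi$, $Y=\mathbb E_kX$ and $Y'=\mathbb E_jX'$. Since $\langle X,Y'\rangle=\langle Y,X'\rangle=0$,
$$\langle X,X'\rangle=\langle X-Y,\,X'-Y'\rangle-\langle Y,Y'\rangle.$$
The identity $\psi=X'+Y+\mathbb E_k\mathbb E_j\psi$ gives $\|\psi\|\le2(\|X\|+\|X'\|)$ for small $r$. Also $(X-Y)-(X'-Y')=(\mathbb E_k\mathbb E_j-\mathbb E_j\mathbb E_k)\psi$. Using $\langle U,U'\rangle\ge-\frac14\|U-U'\|^2$, the first term is at least $-Cr^4(\|X\|^2+\|X'\|^2)$.

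The functions $Y(\theta_j)$ and $Y'(\theta_k)$ are centered, with $\mathbb E[gY]=\mathbb EV_j$ and $\mathbb E[g'Y']=\mathbb EV_k$. By (11),
$$-\langle Y,Y'\rangle=\mathbb EV_j\cdot\mathbb EV_k+O(r^4)\|X\|\|X'\|.$$
Finally, $V_j$ is a function of $\theta_k$ and $V_k$ is a function of $\theta_j$. So (11) also gives
$$|\mathbb E[V_j\cdot V_k]-\mathbb EV_j\cdot\mathbb EV_k|\le Cr^2\,\mathbb E|V_j|\,\mathbb E|V_k|\le Cr^4\|X\|\|X'\|.$$
This proves (10).

**Duality.** Sum (10) over $j\ne k$ and use $\mathbb E|V_j|^2\le r^2\|D_j\psi\|^2$. When $Nr^4$ is small enough,
$$\|\mathcal L\psi\|^2\ge\mathbb E|V|^2+(1-r^2-CNr^4)\sum_j\|D_j\psi\|^2\ge\mathbb E|V|^2+\frac12\sum_j\|D_j\psi\|^2. \tag{12}$$
The last sum equals $\langle\psi,\mathcal L\psi\rangle$, so the spectrum of the self-adjoint operator $\mathcal L$ lies in $\{0\}\cup[\frac12,N]$. Its kernel consists of the constants, because $p$ is equivalent to a product measure. We can therefore solve $\mathcal L\psi=H-\mathbb EH$.

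Now $\mathbb E[D_j\psi(\theta^j)\mid\theta]=0$ and $\mathbb E[\Delta_jD_j\psi(\theta^j)\mid\theta]=V_j(\theta)$. Hence
$$\mathrm{Var}_p(H)=\sum_j\mathbb E[H(\theta^j)D_j\psi(\theta^j)]=\mathbb E[w\cdot V]+\sum_j\mathbb E[e_jD_j\psi(\theta^j)].$$
By Cauchy–Schwarz and (12), the right side is at most $(\mathbb E|w|^2+2\sum_j\mathbb Ee_j^2)^{1/2}\|\mathcal L\psi\|$. Since $\|\mathcal L\psi\|^2=\mathrm{Var}_p(H)$, the lemma follows. ∎

## D Details on the tanh example

Let all $N$ labels equal $\eta\in(0,\frac14)$. Every stationary point of the anchored objective satisfies
$$\theta_j=\tilde\theta_j+a\tanh'\theta_j,\qquad a=N^{-1}\textstyle\sum_i\tilde y_i-f.$$
With probability tending to one, $|a|\le5/4$. Since $\sup|\tanh''|<4/5$, the first equation then has a unique solution $\omega(\tilde\theta_j,a)$, increasing in $a$. Put $m_1(a)=\mathbb E\tanh\omega(\tilde\theta_1,a)$. By monotonicity and the law of large numbers, $f\to\eta-a_1$ in probability, where $a_1+m_1(a_1)=\eta$.

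Let $m_2(a)$ be the mean of $\tanh\theta$ under the standard Gaussian tilted by $e^{a\tanh\theta}$. In the notation of the proof of Theorem 1, $p\propto e^{-|\xi|^2/2}\bar\gamma$, so $dp/d\bar\gamma\le e^{Nr^2/2}=e^2$. Hence $f\to\eta-a_2$ under the posterior, where $a_2+m_2(a_2)=\eta$.

We have $m_1(0)=m_2(0)=0$. The Gaussian Poincaré inequality is strict for non-affine functions, so
$$m_1'(0)=\mathbb E(\tanh'\theta)^2>\mathrm{Var}(\tanh\theta)=m_2'(0).$$
Thus $a_1\ne a_2$ for all small $\eta>0$.

## E Extensions to classification: proof of Theorem 3

Here constants may depend on $\kappa$. Put $\beta=1+n/N$. We must prove the bound $C\beta/\sqrt N$, so we may assume that $\beta^2/N$ is small.

Let $s=\mathbf f-\bar{\mathbf f}$ and $Q(s)=\frac12s^\top Ws$. Let $R(s)$ be the remainder in the second-order Taylor expansion of $L$ at $\bar{\mathbf f}$. Then $p\propto e^{-Q-R}\bar\gamma$, while the working regression has posterior $p_0\propto e^{-Q}\bar\gamma$. The working model satisfies (1) with $r^2=4\kappa n/N^2$. Theorem 2 gives $\mathrm{TV}(q,p_0)\le C\beta/\sqrt N$, and it remains to compare $p_0$ with $p$.

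**Moments under $p$.** We have $c|s|^2\le Q+R\le C|s|^2$ and $\mathbb E_{\bar\gamma}|s|^2\le n/N$. Bounding the normalizing constant by Jensen's inequality gives $dp/d\bar\gamma\le e^{C\beta-c|s|^2}$. Together with the bounded differences inequality for each block $s_i$ under $\bar\gamma$, this yields
$$\mathbb E_pe^{c|s|^2/\beta}\le C,\qquad p(|s_i|>t)\le Ce^{C\beta-cNt^2}. \tag{13}$$
Split at $t_0^2=C'\beta/N$, with $C'$ large, and integrate the tail:
$$\mathbb E_p\sum_i|s_i|^4\le t_0^2\,\mathbb E_p|s|^2+Cn/N^2\le C\beta^2/N. \tag{14}$$

**Comparison.** Apply Lemma 3 under $p_0$, with $H=\sqrt{dp/dp_0}\propto e^{-R/2}$ and $w=-\frac12HW^{-1/2}\nabla R$. Since $|\nabla_iR|\le C|s_i|^2$, (14) gives $\mathbb E_{p_0}|w|^2\le C\beta^2/N$.

Let $d_j=\mathbf f(\theta^j)-\mathbf f(\theta)$, whose blocks have norm at most $2/N$, and let $x_j=R(s+d_j)-R(s)$. Then
$$|x_j-\nabla R\cdot d_j|\le C\beta/N,\qquad|x_j|\le C(\beta/N)(1+|s|^2/\beta).$$
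Therefore
$$|e_j|=H\,\big|e^{-x_j/2}-1+\tfrac12\nabla R\cdot d_j\big|\le CH\big(\beta/N+x_j^2e^{|x_j|}\big).$$
Since $H^2p_0=p$ and $\beta/N$ is small, (13) gives $\mathbb Ee_j^2\le C\beta^2/N^2$. Lemma 3 now yields $1-(\int H\,dp_0)^2=\mathrm{Var}_{p_0}(H)\le C\beta^2/N$. As in (8), $\mathrm{TV}(p,p_0)\le C\beta/\sqrt N$. ∎
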